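# When Is Uncalibrated Value-Aware Model Learning Safe? Sharp Thresholds and a Failure of Grid Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

A value-aware loss computed from $k$ model samples penalizes the variance of the model and is therefore uncalibrated. On a connected state space the penalty appears harmless, because a deterministic model can match every Bellman backup. We ask whether it stays nearly harmless on a fine discretization of such a space. The answer depends on the effective horizon $H=1/(1-\gamma)$: the value error vanishes with the mesh, on every continuous MDP, if and only if $k>H/2$. For $k<H/2$ we construct one continuous MDP on which learning fails on every sufficiently fine uniform grid, from every initialization, with infinite data and exact optimization. For deterministic models the threshold is $\gamma=1/2$. On finite MDPs we determine the exact worst-case error and two further sharp thresholds. The error is controlled by the spacing of the true values exactly when $k>H-1$, and the iteration always converges exactly when $k>2H-1$.

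## 1 Introduction

Value-aware model learning trains an environment model to reproduce value predictions (Farahmand et al., 2017; Grimm et al., 2020). IterVAML (Farahmand, 2018) alternates between fitting such a model to the current value function and updating the value function with the model. MuZero (Schrittwieser et al., 2020) uses a closely related loss.

Voelcker et al. (2025) prove two facts about these losses. On a discrete state space, the sampled loss can prefer a low-variance model that predicts the wrong expected value. On a compact connected space with continuous values, some deterministic model predicts the right expected value, so the preference costs nothing.

Together, these facts suggest that miscalibration fades as the state space becomes finer. However, both concern one fixed value function. In the learning loop, the errors of one model shape the value function to which the next model is fitted.

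**Research question:** (a) What does the uncalibrated loss learn when it is iterated? (b) Does its error disappear when a connected state space is discretized more and more finely?

**Contributions:** We show that the loss rounds each backup towards the values that the current value function already takes. From this we derive the exact worst-case error and the three thresholds in Table 1.

Our main result answers (b). Below the threshold $k=H/2$, rounding can amplify a small jump between neighboring grid points into a jump whose size does not depend on the mesh. Accurate deterministic models exist on these grids, yet no initialization leads the algorithm to one.

| Guarantee, required for all MDPs | Holds if and only if | Least $k$ at $\gamma=0.99$ |
|---|---|---|
| The error vanishes under refinement of a connected space | $k>H/2$ | 51 |
| The error is at most a constant times the largest gap between true values | $k>H-1$ | 100 |
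| The iteration converges | $k>2H-1$ | 200 |

*Table 1: Model samples needed by the uncalibrated loss. With a calibrated loss and stochastic models, two samples give all three guarantees.*

## 2 Background

**Reinforcement learning:** An MDP $(\mathcal X,\mathcal A,\mathcal P,r,\gamma)$ has finitely many actions and $0<\gamma<1$. We write $\mathcal PV(x,a)$ for the expected next value, $V^*$ for the optimal value function, and $\|\cdot\|$ for the supremum norm. Our upper bounds hold for control. Our counterexamples use a single action.

**Sampled value-aware loss:** Draw $\hat x_1,\dots,\hat x_k\sim\hat p(\cdot|x,a)$ and $x'\sim\mathcal P(\cdot|x,a)$ independently. The $k$-sample $(1,0)$-VAML loss of Voelcker et al. (2025) has expectation

$$
\mathbb E\Big[\Big(\frac1k\sum_{i=1}^kV(\hat x_i)-V(x')\Big)^2\Big]
=\big(\mathbb E_{\hat p}V-\mathcal PV(x,a)\big)^2+\frac1k\mathrm{Var}_{\hat p}V+\mathrm{Var}_{\mathcal P}V. \tag{1}
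$$

Calibrating the loss means subtracting an unbiased estimate of the middle term.

**Definition 1 (Runs).** A *run* on a finite MDP is a sequence $V_0,V_1,\dots$ with

$$V_{t+1}(x)=\max_a\big[r(x,a)+\gamma\,\mathbb E_{\hat p_t(\cdot|x,a)}V_t\big],$$

where $\hat p_t(\cdot|x,a)$ is any minimizer of (1), for $V=V_t$, over all distributions on $\mathcal X$. Its *error* is $\limsup_t\|V_t-V^*\|$.

There is no statistical, optimization or capacity error in this setting. With the calibrated loss, the same procedure is exact value iteration.

Throughout, $\beta=1-\frac1{2k}$, and $\mathrm{gap}(V)$ is the largest distance between consecutive values of $V$ (zero if $V$ is constant).

## 3 The uncalibrated loss as a rounding rule

**Proposition 1.** *Let $\mathcal X$ be finite and $\mu=\mathcal PV(x,a)$. Let $v^-\le\mu\le v^+$ be the nearest values of $V$ on either side of $\mu$. Every minimizer of (1) is supported on states with these values. For $k\ge2$ its mean is*

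$$Q_V(\mu)=\mathrm{median}\Big\{v^-,\ \frac{k\mu-(v^-+v^+)/2}{k-1},\ v^+\Big\}.$$

*For $k=1$ its mean $Q_V(\mu)$ is the nearer of $v^-$ and $v^+$. At a tie it can be any point of $[v^-,v^+]$.*

The proof is in Appendix A.1. A run therefore follows $V_{t+1}=\max_a[r+\gamma Q_{V_t}(\mathcal PV_t)]$. This is value iteration with a quantizer whose levels are the current values themselves.

The rule also describes two restricted model classes.

**Deterministic models:** A point mass has no variance, so neither $k$ nor calibration changes its loss. The best point mass selects a nearest value. Learning with deterministic models thus produces runs with $k=1$.

**Low-rank softmax models:** The Garnet experiments of Voelcker et al. (2025) use softmax models with low-rank logits. With successor features $(V,V^2)$, the logits $-T(V-v^-)(V-v^+)+\tau V$ concentrate on the values $v^\pm$ as $T\to\infty$, with weights set by $\tau$. Rank two therefore already has the same infimal loss as the unrestricted class.

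## 4 Analysis of the learning loop on finite MDPs

The proofs for this section are in Appendix A.2.

### 4.1 The worst-case error

**Proposition 2.** *Over finite MDPs with rewards in $[0,1]$ and runs from $V_0=0$, the supremum of the error is*

$$\frac{H(H-1)}{2k+H-1}.$$

At $\gamma=0.99$ and $k=4$, this exceeds $92\%$ of the value range.

### 4.2 Closely spaced true values

Rounding moves a backup by at most $\mathrm{gap}(V_t)/(2k)$. One might expect a small error whenever $\mathrm{gap}(V^*)$ is small. However, errors can widen the gaps that cause them.

**Proposition 3.** *If $k>H-1$, every run on every finite MDP has error at most*

$$\frac{H-1}{2(k-H+1)}\,\mathrm{gap}(V^*),$$

*and the constant is optimal. If $k\le H-1$, then for every $\varepsilon>0$ some finite MDP with $\|r\|\le3$ and $\mathrm{gap}(V^*)\le\varepsilon$ has a constant run with error at least $1-\varepsilon$.*

### 4.3 Convergence

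**Proposition 4.** *If $k>2H-1$, the update is a contraction with modulus $\gamma\frac{k+1}{k-1}$. If $k\le2H-1$, there is a finite MDP on which the run from $V_0=0$ does not converge.*

## 5 Connected state spaces and their discretizations

### 5.1 The threshold for consistency

We call an MDP *continuous* if $\mathcal X$ is a compact connected metric space, each $r(\cdot,a)$ is continuous, and each map $x\mapsto\mathcal P(\cdot|x,a)$ is weakly continuous. Then $V^*$ is continuous.

This is the setting of the deterministic-model result of Voelcker et al. (2025, Proposition 5). The range of a continuous $V$ is an interval, so nothing is rounded. On $\mathcal X$ itself, the uncalibrated algorithm started from a continuous function is exact value iteration for every $k$.

**Definition 2 (Consistency).** A *discretization of mesh $h$* is a measurable map $q:\mathcal X\to\mathcal X$ with finite image and $d(x,q(x))\le h$. It defines a finite MDP on $q(\mathcal X)$ with the original rewards, in which each next state $x'$ is replaced by $q(x')$. On a uniform grid, $q$ selects a nearest grid point. Errors are measured on $q(\mathcal X)$ against the original $V^*$. The algorithm is *consistent* if the supremum of the error, over discretizations of mesh $h$ and their runs, tends to zero with $h$.

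**Proposition 5 (Main result).**

*(a) If $k>H/2$, the algorithm is consistent on every continuous MDP. If the kernel is also continuous in total variation, it is consistent for every $k$.*

*(b) If $k\le H/2$, there is a continuous MDP on an interval, with piecewise linear rewards in $[-1,1]$, such that every grid of spacing $1/N$ has a constant run with error at least $\gamma$.*

*(c) If $k<H/2$, there are a continuous MDP on $[0,1]$ with rewards in $[0,1]$ and a constant $c_0>0$ with the following property. On every sufficiently fine uniform grid, every run satisfies $\|V_t-V^*\|\ge c_0$ for all large $t$.*

The proof is in Appendices A.3 and A.4. For $k=1$, part (b) uses mixed minimizers at ties. Parts (a) and (c) hold for every choice of minimizers.

### 5.2 Discussion of the mechanism

On a connected space, a gap in the range of $V$ requires a jump at least as large between neighboring states. Rounding within a single gap cannot enlarge the largest jump.

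Now suppose that a jump in $\mathcal PV$ straddles an isolated value with a gap on each side. Both ends can be rounded outwards, which multiplies the jump by up to $1/\beta$. Discounting multiplies it by $\gamma$. Jumps can therefore grow when $\gamma>\beta$, which is the condition $k<H/2$.

The MDP in (c) chains this effect across infinitely many scales. Every grid misses the finest features and so starts with small jumps. These open gaps at the next scale, and those gaps produce larger jumps.

The failure is not due to a lack of good deterministic models. Let $\omega$ be the modulus of continuity of $V^*$. On the grid $\mathrm{gap}(V^*)\le\omega(2h)$, so the deterministic model fitted to $V^*$ has value error at most $(H-1)(\omega(h)+\omega(2h)/2)$.

> **Insight (Deterministic models).** Accurate deterministic models exist on all fine discretizations of a continuous MDP. Iterated value-aware learning with deterministic models is always consistent for $\gamma<1/2$. For each $\gamma>1/2$ it can fail from every initialization.

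## 6 Related work

**VAML and MuZero:** The closest work is Voelcker et al. (2025), which builds on Voelcker et al. (2023). The decomposition (1), its correction and the existence of deterministic models are taken from there. Jiang (2024) gives a stochastic MDP in which the multi-step reward loss prefers a wrong deterministic model. These results concern a single loss minimization. Farahmand (2018) propagates given per-iteration model errors through IterVAML. Here those errors depend on the iterates, and the thresholds come from this dependence.

**Losses computed from samples:** Finite-sample corrections are known for ensemble forecasts (Ferro, 2014) and generative models (Frongillo et al., 2023). The latter observe that the plug-in squared loss underweights the rare side of a coin, which is the two-value case of Proposition 1.

**Approximate dynamic programming:** The constant in Proposition 2 equals the tight simulation bound of Lobel and Parr (2024) at total variation $1/(2k)$, and our lower bound uses their two-state example. Their upper bound does not apply, since the learned model changes with $t$ and can be at total variation $1$ from the truth. Classical consistency results rely on nonexpansive or monotone schemes (Gordon, 1995; Barles and Souganidis, 1991), and the rounded update is neither. Divergence under function approximation is well known (Tsitsiklis and Van Roy, 1996), whereas our value functions are tabular.

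## 7 Conclusions

Each guarantee we study needs a number of model samples linear in the horizon, and Table 1 gives the exact thresholds. Refining the state space does not replace calibration.

Our results are worst-case statements about the one-step loss without auxiliary terms. They concern models that predict states of the finite MDP, and do not cover models that predict interpolated states. We have not optimized $c_0$, and we claim no Lipschitz bound for the MDP in Proposition 5(c).

## A Proofs

### A.1 Section 3 and a helper lemma

**Proof of Proposition 1.** If $\mu$ is a value of $V$, the first two terms of (1) vanish exactly for models supported on $\{V=\mu\}$.

Otherwise, a model with mean $m\notin[v^-,v^+]$ is beaten by a point mass at the endpoint nearer to $m$. For $m\in[v^-,v^+]$, write

$$\mathrm{Var}_{\hat p}V=\mathbb E_{\hat p}[(V-v^-)(V-v^+)]+(m-v^-)(v^+-m).$$

The expectation is nonnegative, and vanishes exactly for models supported on the values $v^\pm$. It remains to minimize $(m-\mu)^2+(m-v^-)(v^+-m)/k$ on $[v^-,v^+]$. For $k\ge2$ this function is strictly convex, and its stationary point is the middle entry of the median. For $k=1$ it is affine with slope $v^-+v^+-2\mu$. ∎

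**Lemma 1.** *For every choice of minimizers:*

1. $|Q_V(\mu)-\mu|\le\min\{\mathrm{dist}(\mu,V(\mathcal X)),\,(v^+-v^-)/(2k)\}$.
2. *If $\mu>(1-\beta)v^-+\beta v^+$, then $Q_V(\mu)=v^+$. The symmetric statement holds for $v^-$.*
3. $|Q_V(\mu)-Q_V(\nu)|\le\max\{\mathrm{gap}(V),\,|\mu-\nu|/\beta\}$.
4. *For $k\ge2$, $|Q_V(\mu)-Q_W(\nu)|\le\frac{k+1}{k-1}\max\{\|V-W\|,|\mu-\nu|\}$.*

*Proof.* Rescale $[v^-,v^+]$ to $[0,1]$. The graph of $Q_V$ is then the polygonal line through $(0,0)$, $(1-\beta,0)$, $(\beta,1)$ and $(1,1)$. This gives items 1 and 2, as well as

$$Q_V(\mu)-v^-\le(\mu-v^-)/\beta,\qquad v^+-Q_V(\mu)\le(v^+-\mu)/\beta .$$

For item 3, let $\mu\le\nu$. If $[\mu,\nu]$ contains no value of $V$, both outputs lie in the same closed gap. Otherwise let $v\le v'$ be the smallest and largest values in $[\mu,\nu]$. Then

$$0\le Q_V(\nu)-Q_V(\mu)\le(\nu-v')/\beta+(v'-v)+(v-\mu)/\beta\le(\nu-\mu)/\beta .$$

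For item 4, sort the values of $V$ as $v_1\le\dots\le v_n$. Sorting is nonexpansive in the supremum norm. On each closed polyhedron $\{v_i\le\mu\le v_{i+1}\}$, the median formula is valid and is $\frac{k+1}{k-1}$-Lipschitz in $(v_1,\dots,v_n,\mu)$. These finitely many polyhedra cover the convex domain, so the bound follows by subdividing line segments. ∎

### A.2 Main propositions: Section 4

**Proof of Proposition 2.** Let $e$ be the stated constant. It satisfies $e+(H-e)/(2k)=e/\gamma$. Let $U_t$ be exact value iteration from $0$. Both $U_t$ and $V_t$ take values in $[0,H]$. We show by induction that $\|V_t-U_t\|\le e$.

Put $\psi(v)=\max\{v-e,0\}$, so that $U_t\ge\psi(V_t)$. Fix $(x,a)$ and write $\mu=\mathcal PV_t(x,a)$ and $Q=Q_{V_t}(\mu)$. Suppose that $v^-<v^+$, and let $\ell$ be the affine function agreeing with $\psi$ at $v^\pm$. By convexity, $\psi\ge\ell$ on the range of $V_t$ and $\psi\le\ell$ on $[v^-,v^+]$. Lemma 1(1) gives

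$$\mathcal PU_t(x,a)\ge\ell(\mu)\ge\ell(Q)-\frac{\psi(v^+)-\psi(v^-)}{2k}\ge Q-e-\frac{H-e}{2k}=Q-\frac e\gamma .$$

If $v^-=v^+$, then $Q=\mu$ and the same conclusion is immediate. Applying the argument to $H-U_t$ and $H-V_t$ gives $\mathcal PU_t(x,a)\le Q+e/\gamma$. Multiplying by $\gamma$, adding the reward and maximizing over $a$ completes the induction.

For tightness, take an absorbing state with reward $0$, and a state with reward $1$ that moves there with probability $p<1/(2k)$ and otherwise stays. By Lemma 1(2), from $t=1$ on the learned model never leaves the second state. Its value tends to $H$, while its true value is $1/(1-\gamma+\gamma p)$. The difference tends to $e$ as $p\uparrow1/(2k)$. ∎

**Proof of Proposition 3.** Let $e_t=\|V_t-V^*\|$. Since sorting is nonexpansive, $\mathrm{gap}(V_t)\le\mathrm{gap}(V^*)+2e_t$. By Lemma 1(1),

$$e_{t+1}\le\gamma(1+1/k)\,e_t+\gamma\,\mathrm{gap}(V^*)/(2k).$$

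The coefficient of $e_t$ is below one exactly when $k>H-1$. Solving the recursion gives the upper bound.

For the lower bounds, choose $0<p<1/(2k)$ with $e:=2p(H-1)<1$, and put $\Delta=2(1-e)$. The states are pairs $(\sigma,v)$ with $\sigma=\pm1$ and

$$v\in\{-1\}\cup\{1+i\Delta:\ 0\le i\le\lceil2e/\Delta\rceil\}.$$

State $(\sigma,v)$ has reward $\sigma(v-\gamma)\in[-3,3]$. It moves to $(\sigma,-1)$ with probability $p$ and to $(\sigma,1)$ otherwise.

The function $V(\sigma,v)=\sigma v$ has no value in $(-1,1)$. Its backup $\sigma(1-2p)$ is rounded to $\sigma$, so $V$ is a constant run. Substituting into the Bellman equation shows that $V^*(\sigma,v)=\sigma(v-e)$. The true values are $\pm(i+\frac12)\Delta$, together with two points $\pm(1+e)$ inside their span. Thus the error is $e$ and $\mathrm{gap}(V^*)=\Delta$.

If $k>H-1$, then $e/\Delta$ tends to the stated constant as $p\uparrow1/(2k)$. If $k\le H-1$, we can let $e\uparrow1$, and then $\Delta\to0$. ∎

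**Proof of Proposition 4.** The condition $k>2H-1$ is equivalent to $\gamma(k+1)<k-1$. The first claim then follows from Lemma 1(4).

Let $k\le2H-1$. Choose $L\ge3H$ outside the countable field $\mathbb Q(\gamma)$, and put

$$A=\{L+j:\ j\text{ odd},\ |j|\le2L-3\}\cup\{-2L\}.$$

Fix a distribution $\nu$ on $A$ with mean $-L$. State $(\sigma,v)\in\{\pm1\}\times A$ has reward $\sigma(v-\gamma L)$ and moves to $(-\sigma,v')$ with $v'\sim\nu$. Let $S$ be the rounding rule of Proposition 1 whose levels are the odd integers. We claim that for $t\ge1$,

$$V_t(\sigma,v)=\sigma(v+d_t),\qquad d_{t+1}=\gamma\big(d_t-S(2d_t)\big),$$

with $|d_t|\le\gamma L$ and $d_t\notin\mathbb Q(\gamma)$.

Since $V_1=r$, we start with $d_1=-\gamma L$. At time $t$, a state with $\sigma=1$ has backup $L-d_t$. This is at distance at least $3$ from the value of every state with $\sigma=-1$. As $|2d_t|\le2L-6$, its neighboring values are consecutive points $L+d_t+j$ with $j$ odd. There is no tie, because $d_t$ is not an integer. The backup is therefore rounded to $L+d_t-S(2d_t)$. The case $\sigma=-1$ is symmetric, which proves the recursion.

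Next, $|d_{t+1}|\le\gamma(|d_t|+1)\le\gamma L$. The recursion is piecewise affine with nonzero slopes and coefficients in $\mathbb Q(\gamma)$, so $d_{t+1}\notin\mathbb Q(\gamma)$. This proves the claim. In particular, $d_t\ne0$ for all $t$.

For $0<d\le\frac12$ we have $S(2d)\ge2d$. For $d\ge\frac12$ we have $S(2d)\ge\max\{1,2d-1\}\ge d$. By symmetry, the signs of $d_t$ alternate, so the only possible limit is $0$. For small $|d_t|$, however, $|d_{t+1}|$ equals $\gamma\frac{k+1}{k-1}|d_t|$ if $k\ge2$, and $\gamma(1-|d_t|)$ if $k=1$. Both are at least $|d_t|$, so $d_t$ does not tend to $0$. ∎

### A.3 Main result: Proposition 5(a) and (b)

**Proof of (a).** Take any discretizations with meshes $h_n\to0$ and any runs $V^n_t$ on them. Each satisfies $\limsup_t\|V^n_t\|\le K:=H\|r\|$. Let $\mathrm{osc}_\delta(V)$ be the largest difference of $V$ between discrete states at distance at most $\delta$. Define

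$$J(\delta)=\limsup_n\limsup_t\mathrm{osc}_\delta(V^n_t),\qquad J=\lim_{\delta\downarrow0}J(\delta)\le2K .$$

Join two discrete states if their distance is at most $2h_n$. This graph is connected. Otherwise the closed $h_n$-balls around its components would split $\mathcal X$ into disjoint nonempty closed sets. Some edge therefore crosses each gap, so $\mathrm{gap}(V)\le\mathrm{osc}_{2h_n}(V)$.

Fix $\delta,\varepsilon>0$. On a compact space, a weakly continuous kernel is uniformly continuous in the Wasserstein distance. By Markov's inequality, there is $\delta'>0$ such that, whenever $d(x,y)\le\delta'$ and for each action:

- the rewards at $x$ and $y$ differ by at most $\varepsilon$;
- the next states can be coupled to lie within $\delta/2$ of each other with probability at least $1-\varepsilon$.

For $h_n\le\delta/4$, the discretized backups of $V$ at such $x,y$ differ by at most $\mathrm{osc}_\delta(V)+2\varepsilon\|V\|$. Lemma 1(3) gives

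$$\mathrm{osc}_{\delta'}(V^n_{t+1})\le\varepsilon+\frac\gamma\beta\big(\mathrm{osc}_\delta(V^n_t)+2\varepsilon\|V^n_t\|\big).$$

Hence $J\le J(\delta')\le\varepsilon+(\gamma/\beta)(J(\delta)+2\varepsilon K)$. Letting $\varepsilon,\delta\to0$ gives $J\le(\gamma/\beta)J$. If $k>H/2$, then $\gamma<\beta$, and so $J=0$.

Under continuity in total variation, we can choose $\delta'$ so that the backups differ by at most $2\varepsilon\|V\|$. Lemma 1(3) then gives $J\le\gamma J$, so $J=0$ for every $k$.

In both cases $\limsup_t\mathrm{gap}(V^n_t)\to0$ as $n\to\infty$. Consistency follows from

$$\|V^n_{t+1}-V^*\|\le\gamma\big(\|V^n_t-V^*\|+\omega(h_n)+\mathrm{gap}(V^n_t)/(2k)\big).\qquad∎$$

**Proof of (b).** Here $\gamma\ge\beta\ge1/2$. Define an MDP on $[0,7]$ as follows.

- For $|s|\le1$, both $2+s$ and $5+s$ move to the uniform distribution on $\{2+s,5+s\}$. Their rewards are $-\gamma$ and $\gamma$, respectively.
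- States in $[0,1]$ use the kernel of state $1$. The reward runs linearly from $\gamma-1$ to $-\gamma$.
- States in $[6,7]$ use the kernel of state $6$. The reward runs linearly from $\gamma$ to $1-\gamma$.
- On $[3,4]$, let $(y(x),z(x))$ traverse at constant speed the polygonal line through $(\gamma,1)$, $(\beta,1)$, $(1-\beta,0)$, $(\beta-1,0)$, $(-\beta,-1)$, $(-\gamma,-1)$. State $x$ has reward $-\gamma z(x)$. It uses the kernel of state $3$ with probability $(1+y(x)/\gamma)/2$, and that of state $4$ otherwise.

This MDP is continuous, and transitions from grid points land on grid points. Define $V$ to be $r-\gamma$ on $[0,2)$, zero on $[2,5)$, and $r+\gamma$ on $[5,7]$.

On every grid, the values of $V$ in $[-1,1]$ are exactly $-1,0,1$. The polygonal line above is therefore part of the graph of $Q_V$. The backups are:

- $-\gamma$ on $[0,2)\cup[4,5)$, which is rounded to $-1$;
- $\gamma$ on $[2,3]\cup[5,7]$, which is rounded to $1$;
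- $y(x)$ on $[3,4]$, which is rounded to $z(x)$.

At ties we choose the minimizer accordingly. Thus $V$ is a constant run. Since $V^*=-\gamma$ on $[1,3]$, its error is at least $\gamma$. ∎

### A.4 Main result: Proposition 5(c)

#### A.4.1 Construction

**Parameters.** Since $\gamma>\beta$, we can choose $\lambda\in(0,1)$ with $\theta:=\gamma\lambda^2>\beta$. Put

$$\eta=\min\Big\{\frac{\theta-\beta}3,\,1-\lambda\Big\},\qquad M=\frac6{1-\lambda},\qquad R=\frac{M+1}{1-\lambda}.$$

For $j\ge0$, let $g_j=\lambda^j$, $w_j=Mg_j$ and $w_j^\pm=w_j\pm g_j$. Define three sets of values:

$$F_j=\{v:\eta g_j<|v-w_j|<g_j\}\ \subset\ D_j=[w_j^-,w_j^+]\ \subset\ B_j=[w_j-3g_j,\,w_j+3g_j].$$

The bands $B_j$ are disjoint, because $\lambda(M+3)<M-3$. The set $F_j$ is the pair of gaps that will open at scale $j$. Since $2\theta>1$,

$$g_j<2\gamma g_{j+2}<2\gamma g_{j+1}<2g_j. \tag{2}$$

**Plain states.** A *plain state* of type $(u,c)$ has reward $u-\gamma c$. It moves to state $1$ with probability $c/R$ and to state $0$ otherwise. State $0$ has type $(0,0)$. On $[\frac12,1]$, the type runs linearly from $(w_0^+,0)$ to $(R,0)$.

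**Levels.** Level $j\ge0$ is the interval $[2^{-j-2},2^{-j-1}]$. From left to right it passes through the following types, pausing at each on an interval of positive length:

$$
\begin{aligned}
&(w_{j+1}^+,0)\to(w_j^-,0)\to(w_j-2g_j,0)\to(w_j-2g_j,w_{j+2}^-)\\
&\to(w_j-2\gamma g_{j+2},w_{j+2}^-)\Rightarrow(w_j,w_{j+2}^+)\to(w_j,w_{j+1}^-)\Rightarrow(w_j+2\gamma g_{j+1},w_{j+1}^+)\\
&\to(w_j+2g_j,w_{j+1}^+)\to(w_j+2g_j,0)\to(w_j^+,0).
\end{aligned}
$$

Each arrow $\to$ is an interval of plain states with linearly interpolated type. Each arrow $\Rightarrow$ is an interval called a *switch*.

A switch *over $D_i$ with middle value $m$* joins the types $(m-\gamma g_i,w_i^-)$ and $(m+\gamma g_i,w_i^+)$. The first switch of level $j$ is over $D_{j+2}$, with middle value $w_j-\gamma g_{j+2}$. The second is over $D_{j+1}$, with middle value $m_j:=w_j+\gamma g_{j+1}$.

A switch and its two adjacent pauses form a *window*. Both windows of level $j$ have irrational centers and a common half-length $2\ell_j$. The second has center $z_j$. Each switch is centered in its window and has half-length $\varepsilon_j\le\eta\ell_j/2$. We fix the windows and everything outside them now, and choose $\varepsilon_j$ below.

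**Switch states.** Parametrize a switch over $D_i$ linearly by $s\in[-1,1]$, and put $\alpha=\lambda(1-|s|)$. The state with coordinate $s$ has reward $m-\gamma w_i$. It moves

- to $z_i+s\ell_i$ with probability $\alpha$;
- to state $1$ with probability $(w_i+sg_i-\alpha m_i)/R$;
- to state $0$ otherwise.

The numerator is at least $(M-1-\lambda(M+1))g_i>0$ and at most $M+1=(1-\lambda)R$, so the probabilities are valid.

At $s=\pm1$, the reward and kernel agree with those of the adjacent plain states. As $x\to0$, the reward tends to $0$ and the kernel tends weakly to $\delta_0$. The MDP is therefore continuous, with $\|r\|\le R$.

**Switch lengths.** Let $E$ be the set of $u$ for which some state has type $(u,0)$. By construction,

$$E=[0,R]\setminus\bigcup_j\mathrm{int}\,D_j .$$

Let $E_N\subset E$ be the corresponding set for the grid $\{0,1/N,\dots,1\}$. States of these types lie outside the windows, so $E_N$ does not depend on the $\varepsilon_j$. Choose $N_0<N_1<\cdots$ such that, for all $N\ge N_n$:

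- **(G1)** $1/N\le\eta\ell_j$ for $j\le n+1$;
- **(G2)** $w_j^\pm\in E_N$ for $j\le n+3$;
- **(G3)** every point of $E$ is within $\eta g_{n+1}$ of $E_N$.

The pauses make (G2) possible. For (G3), note that $0\in E_N$ and that finitely many linear pieces cover $E\cap[\eta g_{n+1},R]$.

Finally, choose $\varepsilon_j$ so small that the switches of level $j$ contain no fraction with denominator below $N_{j+1}$. This is possible because their centers are irrational.

#### A.4.2 Analysis of an arbitrary run

Fix $N\ge N_0$, and let $n$ satisfy $N_n\le N<N_{n+1}$. No switch of level $n$ or higher contains a grid point.

State $0$ is absorbing with reward $0$, so $V_t(0)=\gamma^tV_0(0)$. Subtracting this constant from $V_t$ gives another run with the same differences between states. We may therefore assume $V_t(0)=0$.

For $t\ge1$, a state of type $(u,0)$ then has value $u$. In particular, $V_t(1)=R$ and the range of $V_t$ contains $E_N$.

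**Step 1: For $t\ge2$, no plain grid state has a value in $F_0\cup\dots\cup F_{n+1}$.**

A state of type $(u,c)$ has backup $c$. By Lemma 1(1), its value is within $\mathrm{dist}(c,E_N)$ of $u$. At level $j$ we have $0\le c\le w_{j+1}^+$, so (G3) gives $\mathrm{dist}(c,E_N)\le g_{j+1}+\eta g_{n+1}$.

States with $c=0$ have values in $E$, which avoids every $F_i$. For $j\le n+1$, the other plain states of level $j$ have values in $B_j\setminus F_j$:

- If $u=w_j\pm2g_j$, the value is within $(\lambda+\eta)g_j\le g_j$ of $u$.
- If $c\in\{w_{j+1}^\pm,w_{j+2}^\pm\}$ and $u\ne w_j$, the value equals $u$ by (G2), and (2) applies.
- If $u=w_j$, then $c\in[w_{j+2}^+,w_{j+1}^-]\subset E$. By (G3), the value is within $\eta g_j$ of $w_j$.

For $j\ge n+2$, the value is at most $\max B_{n+2}+g_{n+1}<w_{n+1}^-$. This completes Step 1.

Consider a window whose switch is over $D_i$ with middle value $m$. Call it *confined* at time $t$ if all its grid values lie in $[m-\gamma g_i,m+\gamma g_i]$. Call it *torn* if they all lie at the endpoints of this interval.

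By (G2), at levels up to $n+1$ and for $t\ge2$, the left pause has value $m-\gamma g_i$ and the right pause has value $m+\gamma g_i$. The windows of levels $n$ and $n+1$ contain no other grid points, so they are torn for all $t\ge2$.

**Step 2: For $t\ge n+2$, all windows of levels up to $n+1$ are confined.**

A grid state in a switch lies at some level $j<n$. Its switch is over $D_i$ for some $j<i\le n+1$. For $t\ge1$, its backup is

$$\mu=w_i+sg_i+\lambda(1-|s|)\big(V_t(q(z_i+s\ell_i))-m_i\big). \tag{3}$$

By (G1), the point $q(z_i+s\ell_i)$ lies in the second window of level $i$. If that window is confined, then

$$|\mu-w_i|\le|s|g_i+(1-|s|)\theta g_i\le g_i .$$

Both endpoints of $D_i$ are values of $V_t$, so $Q_{V_t}(\mu)\in D_i$. The new value is $m+\gamma(Q_{V_t}(\mu)-w_i)$, which is within $\gamma g_i$ of $m$. Downward induction shows that level $j$ is confined for all $t\ge2+n-j$.

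**Step 3: For $t\ge2n+2$, all these windows are torn.**

Let $t\ge n+2$, and suppose that both windows of level $i\le n+1$ are torn. Then $V_t$ has no value in $F_i$, for three reasons:

- Plain states avoid $F_i$ by Step 1.
- Switch states of other levels lie in their own bands, by Step 2 and (2).
- Switch states of level $i$ have value $w_i$ or lie outside $D_i$, by (2).

For a grid state in a switch over $D_i$, equation (3) now reads

$$\mu-w_i=\big(s+\sigma(1-|s|)\theta\big)g_i\qquad\text{for some }\sigma\in\{\pm1\}.$$

If $|s|>\eta$, then $|s|\ell_i>\varepsilon_i+1/(2N)$. The point $q(z_i+s\ell_i)$ then lies in the pause on the side of $s$, so $\sigma=\mathrm{sign}(s)$ and $|\mu-w_i|\ge\theta g_i$. If $|s|\le\eta$, then $|\mu-w_i|\ge(\theta-2\eta)g_i$ for either sign. In both cases,

$$(\beta+\eta)g_i\le|\mu-w_i|\le g_i .$$

Suppose that $\mu>w_i$; the other case is symmetric. If $\mu=w_i^+$, it is left unchanged. Otherwise $v^+=w_i^+$ and $v^-\le w_i+\eta g_i$, so

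$$(1-\beta)v^-+\beta v^+<w_i+(\beta+\eta)g_i\le\mu .$$

By Lemma 1(2), $\mu$ is rounded to $w_i^+$. Every window whose switch is over $D_i$ is therefore torn at time $t+1$. Downward induction from levels $n$ and $n+1$ shows that level $j\le n$ is torn for all $t\ge2n+2-j$.

**Step 4: The error.**

For $t\ge2n+2$, the second window of level $0$ takes only the values $m_0\pm\gamma\lambda$. Both occur, because each of its pauses contains a grid point by (G1). Two adjacent grid points therefore differ in value by $2\gamma\lambda$, while their true values differ by at most $\omega(1/N)$. Hence, for every initialization,

$$\|V_t-V^*\|\ge\gamma\lambda-\omega(1/N)/2 .$$

Since $\gamma\lambda>\beta\ge1/2$, the right side is at least $1/2$ for all large $N$.

A positive affine change of the rewards maps runs to runs. Replacing $r$ by $(r+R)/(2R)$ gives rewards in $[0,1]$ and proves the claim with $c_0=1/(4R)$. ∎
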